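\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ST}{\operatorname{ST}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\one}{\mathbf{1}}

\title{Is the Selected Hyperparameter Non-Degenerate?\\ A Limit Law for the Tuned Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical guarantees for differentiating the Lasso rest on a non-degeneracy condition, which holds at all but finitely many values of the regularization parameter.
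We ask whether it holds at the value that hyperparameter optimization is looking for.
For the hold-out criterion and Gaussian designs of proportional dimensions, we show that it fails with a probability converging to an explicit constant in $(0,1)$.
This constant tends to one as the share of validation data decreases.
We also show that the number of local minimizers has a non-trivial limit law, and that all of them lie within $O(1/n)$ of each other.
At that scale the hypergradient behaves as a compound Poisson process with drift, which we identify from an exact finite-sample law for the Lasso solution and the Gram matrix.
\end{abstract}

\section{Introduction}

Tuning the Lasso on a validation set is a bilevel problem.
Given training data $(X,y)\in\R^{n\times p}\times\R^n$, $m$ validation samples and a compact interval $I\subset(0,\infty)$, one solves
\begin{equation}\label{eq:bilevel}
\min_{t\in I}\ \cL(t):=\cC(\hat\beta(t))
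\quad\text{s.t.}\quad
\hat\beta(t)=\operatorname*{arg\,min}_{\beta\in\R^p}\ \tfrac12\|y-X\beta\|^2+t\|\beta\|_1 ,
\end{equation}
where $\cC(\beta)=\frac{n}{2m}\|y^{\val}-X^{\val}\beta\|^2$.
\citet{bertrand} do so by gradient descent in $\lambda=\ln t$, up to normalization.
Where the support $S$ and the signs $s$ of $\hat\beta$ are locally constant, the \emph{hypergradient} $h=\cL'$ is
\[
h(t)=\nabla\cC(\hat\beta(t))^\top J(t),\qquad J_S=-(X_{:S}^\top X_{:S})^{-1}s_S,\qquad J_{S^c}=0 .
\]
Their implicit differentiation formula, their linear rate for iterative differentiation and their error bound all assume \emph{non-degeneracy}.
For the Lasso this is the condition
\begin{equation}\label{eq:nd}
|X_{:j}^\top(y-X\hat\beta(t))|<t\qquad\text{for all } j\notin S .
\end{equation}
We say that $t$ is \emph{degenerate}, or a \emph{knot}, if \eqref{eq:nd} fails.

For continuously distributed data, a value of $t$ chosen in advance is almost surely not a knot.
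The outer solver, however, is looking for a minimizer of $\cL$, and minimizers are attracted by kinks.
Does \eqref{eq:nd} hold at the solution of \eqref{eq:bilevel}?
Two heuristics give opposite answers.
In high dimension $\cL/n$ approaches a smooth curve, which suggests that the kinks stop mattering.
But the knots also become dense, which suggests that they capture the minimizer.
We show that the two effects are of the same order.

\medskip\noindent\textit{Contributions.}
We work with Gaussian designs, with $n$, $m$ and $p$ proportional.
\begin{itemize}
\item We compute the limiting probability that the solution of \eqref{eq:bilevel} is non-degenerate, and prove that it lies strictly between $0$ and $1$ (Theorem~\ref{thm:main}).
It tends to $0$ with the ratio $m/n$ (Corollary~\ref{cor:small}).
\item We obtain the joint limit law of the numbers of degenerate and non-degenerate local minimizers, with closed forms for its means.
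The curve $\cL$ has several local minimizers with non-vanishing probability, but they form a single cluster of diameter $O_\P(1/n)$.
\item We derive the exact joint law of the Lasso solution and the Gram matrix (Theorem~\ref{thm:exact}).
We deduce that, near the optimum, the knots are asymptotically Poisson and the hypergradient is asymptotically a L\'evy process (Proposition~\ref{prop:local}).
\end{itemize}

\noindent\textit{General notation.}
We write $\ST(\cdot,\theta)$ for soft-thresholding, $\varphi_\tau$ for the density of $\mathcal N(0,\tau^2)$, and $x^\pm=\max(\pm x,0)$.
The Schur complement of a block $M_{AA}$ has entries $M_{jl|A}=M_{jl}-M_{jA}M_{AA}^{-1}M_{Al}$.
The law of the Gram matrix of $k$ independent $\mathcal N(0,\Sigma)$ rows is $\mathcal W(k,\Sigma)$.
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-c})$ for every $c$.
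The terms $o(\cdot)$ and $O(\cdot)$ are bounded by deterministic sequences, and all estimates are uniform in $t$.
At a knot, $h$ denotes the right derivative.

\section{Related Work}

\textit{Differentiation at degenerate points.}
Conservative Jacobians give a meaning to implicit and iterative differentiation when \eqref{eq:nd} fails \citep{bolte21,bolte22}.
\citet{grazzi} prove convergence rates whose constants can blow up near such points.
\citet{jiang} study the gap between assuming lower-level regularity everywhere and almost everywhere.
That minimizers of non-smooth functions often lie on a kink is a classical observation \citep{lewis}.
We know of no earlier computation of how often this happens in hyperparameter selection.

\medskip\noindent\textit{Shape of the validation curve.}
In the worst case, the Lasso path has exponentially many knots \citep{mairal} and minimizing the validation loss is NP-hard \citep{sharma}.
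\citet{burn} evaluates and optimizes the leave-one-out curve along the path.
\citet{stephenson} ask whether cross-validation curves are quasiconvex, and study ridge regression.
For the Lasso with Gaussian design, the closest results are the limiting risk of \citet{bayati}, its quasiconvexity \citep{mousavi}, and the uniform convergence and consistent tuning of \citet{miolane}.
These results control $\cL$ up to $o(n)$.
The local minimizers studied here have values that differ by an amount of order $1/n$, so uniform convergence cannot see them.

\medskip\noindent\textit{Techniques.}
Theorem~\ref{thm:exact} is a Kac--Rice formula \citep{azais}.
\citet{zhou} used the same change of variables for the Lasso with a fixed design, and \citet{asgari} use Kac--Rice formulas to analyze high-dimensional empirical risk minimization.
The link between minimizers of an integrated process and its probability of staying positive goes back to \citet{sinai}.
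We use the Mecke formula and a mass transport argument, for which see \citet{last}.

\section{Hyperparameter Selection and Degeneracy}

We set up the model in Section~\ref{sec:frame} and state the main result in Section~\ref{sec:main}.
Sections~\ref{sec:exact} and~\ref{sec:local} describe the Lasso at a fixed $t$ and in a small window around it.
Section~\ref{sec:proof} assembles these windows.

\subsection{Theoretical Framework}\label{sec:frame}

\begin{assumption}\label{ass:model}\emph{Gaussian model.}
We have $n=\delta p\to\infty$ and $m/n\to\kappa$, with $\delta,\kappa>0$ fixed.
The entries of $X$ and $X^{\val}$ are independent $\mathcal N(0,1/n)$ variables.
The responses are $y=X\beta^*+\sigma\varepsilon$ and $y^{\val}=X^{\val}\beta^*+\sigma\varepsilon^{\val}$, with independent standard Gaussian noise and $\sigma>0$.
The entries of $\beta^*$ are deterministic and uniformly bounded, and their empirical law converges to the law of a random variable $B$.
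\end{assumption}

Almost surely, the path $\hat\beta(\cdot)$ is unique, continuous and piecewise affine \citep{tibshirani}.
Let $Z$ be a standard Gaussian variable independent of $B$, and let $U=B+\tau Z$.
For each $t>0$ the \emph{state evolution} equations
\begin{equation}\label{eq:se}
\tau^2=\sigma^2+\tfrac1\delta\,\E\big(\ST(U,\theta)-B\big)^2,\qquad
\omega=1-\tfrac1\delta\,\P(|U|>\theta),\qquad t=\theta\omega
\end{equation}
have a unique positive solution $(\tau,\theta,\omega)$.
It depends continuously on $t$ and on the law of $B$ \citep{bayati,miolane}.
For a fixed $t$ we write
\[
\Delta=\beta^*-\hat\beta,\qquad r=y-X\hat\beta,\qquad z=X^\top r,\qquad w=\hat\beta+z/\omega .
\]
The optimality conditions say that $\hat\beta=\ST(w,\theta)$ and $z=\omega(w-\hat\beta)$.

\begin{theorem}\label{thm:mm}\emph{\citep[Theorems 3.2, 3.3 and F.1]{miolane}.}
Under Assumption~\ref{ass:model}, for every $\epsilon>0$ there are $C,c>0$ such that, for all $t\in I$, the following holds with probability at least $1-Ce^{-cn}$.
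The empirical law of the pairs $(\beta^*_j,w_j)$ is within $\epsilon$ of the law of $(B,U)$ in $2$-Wasserstein distance, and $\big|\|r\|^2/n-\omega^2\tau^2\big|\le\epsilon$.
\end{theorem}

The original statements use the empirical law of $\beta^*$ in \eqref{eq:se}, and $1-|S|/n$ in place of $\omega$ in $w$.
The version above follows by continuity and the concentration of $|S|/n$.
In particular $\cL(t)/n\to\tau(t)^2/2$ in probability, so $\tau^2$ is the asymptotic prediction risk.

\begin{assumption}\label{ass:int}\emph{Interior optimum.}
The function $\tau$ attains its minimum over $I$ at an interior point $t^*$.
\end{assumption}

We need three more functions of $t$,
\begin{gather*}
D=\tfrac1\delta\,\E\big[\operatorname{sign}(U)(B-\ST(U,\theta));\,|U|>\theta\big],\qquad
\nu=\tfrac1\delta\,\E\big[\varphi_\tau(\theta-B)+\varphi_\tau(\theta+B)\big],\\
\alpha=\frac{\tau^2}{\sigma^2+\delta^{-1}\E[B^2;\,|U|\le\theta]}>1 .
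\end{gather*}
We also let $\tilde B$ have the law of $\operatorname{sign}(U)B$ given $|U|=\theta$, that is,
\[
\delta\nu\,\E F(\tilde B)=\E\big[F(B)\varphi_\tau(\theta-B)+F(-B)\varphi_\tau(\theta+B)\big].
\]

\medskip\noindent\textit{Profiles.}
A \emph{profile} is a right-continuous function with a locally finite set of marked points, between which it is affine and increasing.
Profiles on a compact interval converge if they eventually have the same number of marked points, and if these points and the affine pieces converge.
A \emph{crossing} is a point where the sign changes.
It has type $0$ if it is not marked.
Otherwise it has type $+$ or $-$ according to whether it goes up or down.
Where $\hat\beta\neq0$, the hypergradient is almost surely a profile marked at the knots.
Its crossings of types $0$, $+$ and $-$ are the non-degenerate local minimizers, the degenerate local minimizers and the local maximizers of $\cL$.

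\subsection{Limit Law of the Local Minimizers}\label{sec:main}

In this section all constants are evaluated at $t^*$.
Let $Z_1,Z_2$ be standard Gaussian variables, independent of each other and of $\tilde B$, and set
\[
\Lambda=1+\frac{\theta^2(1-\omega)}{\tau^2\omega},\qquad a=\frac{1-\omega}{\omega^3\Lambda^2},
\]
\[
V=\frac1\Lambda\Big(1+\sqrt{\tfrac{1-\omega}{\omega}}\,Z_1\Big),\qquad
\xi=-\alpha\tilde B+\tau\sqrt{\tfrac{\alpha-1+1/\kappa}{\omega}}\,Z_2 .
\]
Here $V$ describes the speed at which a feature leaves the support, and $\xi$ its effect on the criterion.
Let $(Y(u))_{u\in\R}$ be the two-sided compound Poisson process with $Y(0)=0$, drift $a$, and jump measure $\Pi$ given by
\begin{equation}\label{eq:levy}
\int F\,d\Pi=\frac{\nu}{\omega}\,\E\Big[|V|\,F\Big(\frac{|V|\xi}{\omega}\Big)\Big].
\end{equation}
By Lemma~\ref{lem:se} and Proposition~\ref{prop:local}(a) below,
\[
\mu:=\E Y(1)=\frac{\alpha-1}{\omega^2\Lambda^2}>0 .
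\]
Let $\mathbf m$ be the $\sigma$-finite law of the profile $c+Y$, marked at its jumps, when $c$ follows Lebesgue measure.
Such a profile has finitely many crossings and a first one, denoted $T$.
The limit law is
\[
\mathbf P=\mu^{-1}\,\mathbf m\big(\,\cdot\,\cap\{0<T\le1\}\big),
\]
and we will check that it has mass one.

\begin{theorem}\label{thm:main}\emph{Degeneracy of the tuned Lasso.}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:int} hold.
Let $M_0$, $M_+$ and $M_-$ be the numbers of non-degenerate local minimizers, degenerate local minimizers and local maximizers of $\cL$ in the interior of $I$.
\begin{enumerate}
\item[(i)] These points converge to $t^*$ in probability, and they form a set of diameter $O_\P(1/n)$.
\item[(ii)] The vector $(M_0,M_+,M_-)$ converges in distribution to the numbers of crossings of each type under $\mathbf P$.
The means of the limit law are
\[
\mathbf E M_0=\frac a\mu=\frac{1-\omega}{\omega(\alpha-1)},\qquad
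\mathbf E M_\pm=\frac a\mu\cdot\frac{\theta}{\tau^2}\,\E\,\xi^\pm .
\]
The probability that $\cL$ has exactly one local minimizer has a limit in $(0,1)$.
\item[(iii)] Let $\hat t$ be a solution of \eqref{eq:bilevel}, and let $q=\P\big(\int_0^vY(u)\,du\ge0\text{ for all }v\ge0\big)$. Then
\[
\P\big(\text{\eqref{eq:nd} holds at }\hat t\,\big)\ \longrightarrow\ \frac{1-\omega}{\omega(\alpha-1)}\,q^2\ \in(0,1).
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\begin{corollary}\label{cor:small}\emph{Small validation sets.}
As $\kappa\to0$, the limit in (iii) tends to $0$.
Moreover $\mathbf EM_0$ stays constant, while $\mathbf EM_+\sim\mathbf EM_0\cdot\theta/(\tau\sqrt{2\pi\omega\kappa})$.
\end{corollary}

\begin{proof}
Only $\xi$ depends on $\kappa$, which gives the claims on the means.
The process $\sqrt\kappa\,Y$ converges in law to a non-zero symmetric compound Poisson process $Y_0$ with finite variance.
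Hence $\limsup q\le\P(\int_0^vY_0\ge0\text{ for all }v\le b)$ for every $b$.
As $b\to\infty$, Donsker's theorem bounds the limit of this probability by the probability that integrated Brownian motion stays non-negative on $[0,1]$.
The latter is zero, by symmetry and Blumenthal's zero-one law.
\end{proof}

\begin{remark}\emph{Orders of magnitude.}
Take $n=p$, $\kappa=1/4$, and a signal with $10\%$ of non-zero entries whose size tends to infinity.
Then $\tilde B\to0$, $\alpha\omega\to1$, $\theta/\tau\approx1.14$ and $\omega\approx0.67$.
The formulas give on average one non-degenerate local minimizer and about $1.2$ degenerate ones.
\end{remark}

\begin{remark}\emph{Consequences for first-order methods.}
By (i), it matters very little which local minimizer a descent method finds.
By (iii), an analysis of such a method cannot take \eqref{eq:nd} for granted at the optimum, even for Gaussian data.
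At a degenerate minimizer the hypergradient jumps over zero, so it need not vanish along a converging sequence.
\end{remark}

\subsection{Exact Law of the Solution and the Gram Matrix}\label{sec:exact}

Fix $t$, and define
\[
\hat\tau^2=\sigma^2+\frac{\|\Delta\|^2}{n},\qquad
\rho=\frac{\|r\|^2}{n\hat\tau^2},\qquad
\Sigma=\Id-\frac{\Delta\Delta^\top}{n\hat\tau^2},\qquad x=\frac z{\|r\|}.
\]
These quantities, like $S$ and $k=|S|$, are functions of $(w,\rho)$.
We write the Gram matrix as $G=X^\top X=xx^\top+W$.

\begin{theorem}\label{thm:exact}\emph{Finite-sample law.}
The law of $(w,\rho,W)$ is proportional to
\[
\omega^{-k}f(w,\rho)\,\det(G_{SS})\;dw\,d\rho\;\mathcal W(n-1,\Sigma/n)(dW),
\]
where
\[
f(w,\rho)=\hat\tau^{1-p}\rho^{(n-p)/2-1}
\exp\Big(-\frac{n\rho}2-\frac{\|z-\rho\Delta\|^2+\langle\Delta,z-\rho\Delta\rangle^2/(n\sigma^2)}{2\rho\hat\tau^2}\Big).
\]
\end{theorem}

\begin{proof}
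First define $\Delta,r,z,\rho,W$ from a deterministic vector $\beta$ in place of $\hat\beta$.
Then $r=X\Delta+\sigma\varepsilon$ has law $\mathcal N(0,\hat\tau^2\Id)$.
Gaussian conditioning gives
\begin{equation}\label{eq:cond}
X=\frac{r\Delta^\top}{n\hat\tau^2}+\tilde X\Sigma^{1/2},
\end{equation}
where $\tilde X$ has the law of $X$ and is independent of $r$.
Thus $n\rho\sim\chi^2_n$, and $z\sim\mathcal N(\rho\Delta,\rho\hat\tau^2\Sigma)$ given $\rho$.
The matrix $W$ is the Gram matrix of the projection of $X$ on $r^\perp$.
It has law $\mathcal W(n-1,\Sigma/n)$ and is independent of $(\rho,z)$.
Since $\det\Sigma=\sigma^2/\hat\tau^2$ and $\Sigma^{-1}=\Id+\Delta\Delta^\top/(n\sigma^2)$, the density of $(\rho,z)$ is $f$ times a constant that does not depend on $\beta$.

Now fix a support $S$ with $k\le n$ and signs $s_S$, and let $\beta$ range over vectors supported on $S$.
For given data, $\beta_S\mapsto z_S$ is an affine bijection with Jacobian $\det G_{SS}$.
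Let $F$ be a continuous, compactly supported function of $(\beta_S,z_{S^c},\rho,W)$.
Integrate $F$ against an approximate identity in $z_S$ centered at $ts_S$, change variables, take expectations and pass to the limit.
This shows that, at the point where $z_S=ts_S$, these variables have a law proportional to
$f\det(G_{SS})\,d\beta_S\,dz_{S^c}\,d\rho\,\mathcal W(n-1,\Sigma/n)(dW)$,
with a constant independent of $(S,s_S)$.
That point is the Lasso solution exactly when $\operatorname{sign}\beta_S=s_S$ and $\|z_{S^c}\|_\infty\le t$.
Sum over $(S,s_S)$ and use $d\beta_S\,dz_{S^c}=\omega^{p-k}dw$.
\end{proof}

\subsection{Local Behavior of the Hypergradient}\label{sec:local}

Let $H_t(u)=h(t+u/n)$.

\begin{proposition}\label{prop:local}\emph{Local limit.}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:int} hold.
\begin{enumerate}
\item[(a)] We have $D(t^*)=0$. For some sequence $\epsilon_n\to0$, w.o.p., $h(t)$ has the sign of $t-t^*$ for all $t\in I$ with $|t-t^*|\ge\epsilon_n$.
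\item[(b)] There are numbers $\Psi_n(t)\ge0$ with the following property.
Let $K\ge1$, and let $F$ be a bounded measurable function of profiles on $[-K,K]$.
Suppose that $F$ is continuous $\mathbf m$-almost everywhere and vanishes on profiles with no crossing in $(0,1]$.
Then, uniformly over $|t-t^*|\le2\epsilon_n$,
\[
\E F(H_t)=\Psi_n(t)\Big(\int F\,d\mathbf m+o(1)\Big)+o(1/n).
\]
\end{enumerate}
\end{proposition}

The proof is deferred to Appendix~\ref{app:local}.
The number $\Psi_n(t)$ plays the role of the density of $h(t)$ at $0$.
We never compute it.
Its sum over a grid is determined by the fact that $h$ goes up through zero once more often than it goes down.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\textit{The limit model.}
The measure $\mathbf m$ is invariant under time shifts, because $Y$ has stationary increments and $c$ follows Lebesgue measure.
Let $\mathcal X$ be a set of crossings selected by a shift-covariant rule.
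Splitting according to the unit interval that contains $T$, and shifting, gives
\begin{equation}\label{eq:mt}
\int|\mathcal X\cap(0,1]|\,d\mathbf m=\int|\mathcal X|\,\one\{0<T\le1\}\,d\mathbf m .
\end{equation}
Integrating first over $c$, the left side equals $a$ for crossings of type $0$, and $\int x^\pm\,\Pi(dx)$ for those of type $\pm$.
Since $M_0+M_+-M_-=1$, we get $\mathbf m(0<T\le1)=\mu$.
So $\mathbf P$ is a probability measure.
The means in (ii) follow from \eqref{eq:levy}, $\E V^2=1/(\omega\Lambda^2)$ and $\nu=\theta(1-\omega)/\tau^2$ (Lemma~\ref{lem:se}).

For almost every $c$, a primitive of $c+Y$ has a unique minimizer, since its minimum value is a concave, hence almost everywhere differentiable, function of $c$.
The same is true on a compact interval.
Apply \eqref{eq:mt} to this minimizer when it has type $0$.
After the change of variables $c=-Y(u)$, the left side is
\[
a\int_0^1\P\Big(\int_u^v\big(Y(u')-Y(u)\big)\,du'\ge0\text{ for all }v\in\R\Big)\,du=aq^2,
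\]
because the increments before and after $u$ are independent and, up to reflection, equal in law.
So the minimizer has type $0$ with $\mathbf P$-probability $aq^2/\mu$.

Since $a>0$ and $Y(u)\to\infty$, the probability $q_0$ that $Y>0$ on $(0,\infty)$ is positive, and $q\ge q_0$.
By the Mecke formula and \eqref{eq:mt}, there is a single crossing, of type $+$, with $\mathbf P$-probability at least $q_0^2\,\mathbf EM_+>0$.
There are several crossings with positive probability because $\mathbf EM_->0$.
This proves the strict inequalities in (ii) and (iii), once convergence is established.

\medskip\noindent\textit{Normalization.}
Consider the cells $(t_i,t_{i+1}]$, where $t_i=t^*+i/n$ and $|t_i-t^*|\le2\epsilon_n$.
We may assume $n\epsilon_n\to\infty$.
W.o.p.\ these cells contain all the crossings of $h$, and $h$ is negative to their left and positive to their right.
Fix $K\ge2$.
A cell that contains a crossing is called
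\begin{itemize}
\item \emph{leading} if $H_{t_i}<0$ on $[-3K,0]$;
\item \emph{bad} unless $H_{t_i}<0$ on $[-3K,-K]$ and $H_{t_i}>0$ on $[K,3K]$.
\end{itemize}
Let $n_{\rm lead}$ and $n_{\rm bad}$ count these cells, and let $\Psi_n=\sum_i\Psi_n(t_i)$.
Proposition~\ref{prop:local}(b) gives
\[
\E n_{\rm lead}=\Psi_n(\mu_K+o(1))+o(1),\qquad \E n_{\rm bad}=\Psi_n(b_K+o(1))+o(1),
\]
where $\mu_K$ and $b_K$ are the $\mathbf m$-measures of the corresponding events.
Profiles with a crossing in $(0,1]$ have finite measure, so $\mu_K\to\mu$ and $b_K\to0$ as $K\to\infty$.

The cell of the first crossing is leading.
Consider two consecutive leading cells $i<i'$.
The last crossing before $t_{i'}$ is followed by an interval of length at least $3K/n$ on which $h\le0$.
Its cell is therefore bad, and has an index in $[i,i')$.
Hence, w.o.p.,
\[
1\le n_{\rm lead}\le1+n_{\rm bad}.
\]
Taking expectations and letting $n\to\infty$, then $K\to\infty$, yields $\Psi_n\to1/\mu$.
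In particular $\E n_{\rm bad}\to b_K/\mu$.

\medskip\noindent\textit{A single cluster.}
Suppose that no cell is bad, and let $i$ be the cell of the first crossing.
Then $H_{t_i}>0$ on $[K,3K]$.
The next crossing, if there were one, would be preceded by an interval of length $2K/n$ on which $h\ge0$, so its cell would be bad.
Thus all crossings lie in $(t_i,t_i+K/n]$.
This proves (i).

\medskip\noindent\textit{Convergence.}
Let $\Phi$ be the indicator of an event that depends on $(M_0,M_+,M_-)$ and on the type of the global minimizer.
Let $\Phi_K$ be the same indicator computed from a profile on $[-3K,3K]$ and its primitive.
It is continuous $\mathbf m$-almost everywhere.
If no cell is bad, then $\Phi=\sum_i\one\{i\text{ is leading}\}\,\Phi_K(H_{t_i})$.
In general, w.o.p., the two sides differ by at most $3n_{\rm bad}$.
By Proposition~\ref{prop:local}(b), the expectation of the sum tends to $\mu^{-1}\int\one\{\text{leading}\}\,\Phi_K\,d\mathbf m$.
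As $K\to\infty$ this tends to $\mathbf E\Phi$, by dominated convergence.
This proves (ii) and (iii). \qed

\section{Conclusion}

For the Lasso with Gaussian design, the hyperparameter selected on a validation set is degenerate with a probability that tends neither to zero nor to one.
The validation curve is not unimodal with non-vanishing probability, but its local minimizers are extremely close to each other.
Our proof covers one hyperparameter, an isotropic design and a single train/validation split.
It does not cover $K$-fold cross-validation, where the paths of the folds are dependent, or the elastic net, where knots become curves.
The number of constraints that are degenerate at the optimum, when there are many hyperparameters, also remains open.

\appendix

\section{Additional Lemmas}

\subsection{State Evolution}

\begin{lemma}\label{lem:se}
If $D(t)=0$, then $t$ is the unique minimizer of $\tau$ on $(0,\infty)$.
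At this point $\nu=\theta(1-\omega)/\tau^2$ and $\mu=(\alpha-1)/(\omega^2\Lambda^2)$.
\end{lemma}

\begin{proof}
On $\{|U|>\theta\}$ we have $B-\ST(U,\theta)=\theta\operatorname{sign}(U)-\tau Z$.
Treat $\tau$ and $\theta$ as free variables, and integrate in $Z$:
\[
D=\theta(1-\omega)-\tau^2\nu,\qquad \partial_\theta D=1-\omega-\nu\E\tilde B,
\]
\[
\tfrac1\delta\E\big[(B-\ST(U,\theta))^2;\,|U|>\theta\big]=\tau^2\,\partial_\theta D+\theta D .
\]
So $\partial_\theta D>0$ wherever $D=0$.
The derivative in $\theta$ of $\E(\ST(U,\theta)-B)^2$ is $2\delta D$.
Hence, for fixed $\tau$, a zero of $D$ is the unique minimizer of this risk.

Let $\mathcal R(\vartheta,b)=\E(\ST(b+Z,\vartheta)-b)^2$.
It increases with $|b|$, since $\partial_b\mathcal R=2b\,\P(|b+Z|\le\vartheta)$.
Let $(\tau_0,\theta_0)$ be a solution of \eqref{eq:se} with $D=0$.
Let $(\tau,\theta)$ be the solution for some other parameter, and suppose $\tau\le\tau_0$.
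Then
\[
1-\frac{\sigma^2}{\tau^2}=\frac1\delta\E\mathcal R\Big(\frac\theta\tau,\frac B\tau\Big)
\ge\frac1\delta\E\mathcal R\Big(\frac\theta\tau,\frac B{\tau_0}\Big)
\ge\frac1\delta\E\mathcal R\Big(\frac{\theta_0}{\tau_0},\frac B{\tau_0}\Big)=1-\frac{\sigma^2}{\tau_0^2}.
\]
This forces $\tau=\tau_0$ and then $\theta=\theta_0$, so the two parameters coincide.

Finally, at $D=0$ the identities above and \eqref{eq:se} give $1-1/\alpha=1-\omega-\nu\E\tilde B$.
Therefore
\[
\mu=a+\frac{\nu}{\omega^2}\,\E V^2\,\E\xi=\frac{1-\omega-\alpha\nu\E\tilde B}{\omega^3\Lambda^2}=\frac{\alpha-1}{\omega^2\Lambda^2}.\qedhere
\]
\end{proof}

\subsection{Coordinates Close to the Threshold}

Fix $t\in I$.
Let $\ell=n^{-0.9}$ and $s_j=\operatorname{sign}w_j$, and define
\[
A=\{j:|w_j|>\theta+\ell\},\qquad N=\{j:\big||w_j|-\theta\big|\le\ell\},\qquad \hat\omega=1-|A|/n .
\]
Note that $\Delta_j$ is bounded for $j\notin A$.
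Let $w^\circ$ be obtained from $w$ by replacing $w_j$ with $s_j\theta$ for $j\in N$.
The information removed is carried by the variables
\[
d_j=s_j(z_j+\hat\omega\hat\beta_j)-t\in[-\omega\ell,\hat\omega\ell],\qquad j\in N .
\]

\begin{lemma}\label{lem:near}
W.o.p., $(w^\circ,\rho)$ belongs to a set $\mathcal T$ on which the following holds.
\begin{enumerate}
\item[(a)] The empirical law of $(\beta_j^*,w_j)$ is within $o(1)$ of the law of $(B,U)$ in $2$-Wasserstein distance, and $\rho=\omega^2+o(1)$.
\item[(b)] The measure $(2n\ell)^{-1}\sum_{j\in N}\delta_{s_j\beta_j^*}$ is within $o(1)$ of $\nu$ times the law of $\tilde B$, in bounded Lipschitz distance. In particular $|N|=O(n^{0.1})$.
\item[(c)] Given $(w^\circ,\rho)$, the density of $(d_j)_{j\in N}$ is $1+o(1)$ times the uniform density on $[-\omega\ell,\hat\omega\ell]^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) is Theorem~\ref{thm:mm}, with $\epsilon\to0$ slowly.
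It implies that $k/n$ and $|A|/n$ equal $1-\omega+o(1)$.

We have $\det G_{SS}=\det W_{SS}\,(1+x_S^\top W_{SS}^{-1}x_S)$.
Weighting $\mathcal W(n-1,\Sigma_{SS}/n)$ by the determinant gives $\mathcal W(n+1,\Sigma_{SS}/n)$.
Under the latter law, $x_S^\top W_{SS}^{-1}x_S$ is distributed as $n\,x_S^\top\Sigma_{SS}^{-1}x_S/\chi^2_{n+2-k}$ \citep[Sec.~3.2]{muirhead}.
By Theorem~\ref{thm:exact}, for $k<n$ the density of $(w,\rho)$ is thus proportional to
\begin{equation}\label{eq:marg}
f(w,\rho)\cdot\prod_{i=1}^k\frac{n-i}{n\omega}\cdot\det\Sigma_{SS}\Big(1+\frac{n\,x_S^\top\Sigma_{SS}^{-1}x_S}{n-k}\Big).
\end{equation}
Suppose that (a) holds, and modify $o(n)$ coordinates of $w$ within $[-\theta-\ell,\theta+\ell]$.
The third factor then changes by a factor $1+o(1)$.
Also, $\ln f$ depends on $w$ only through $\|\Delta\|^2$, $\langle\Delta,z\rangle$ and $\|z\|^2$, with bounded partial derivatives.

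\textit{Item (b).}
Modify a single coordinate $w_j$ within $[-\theta-\ell,\theta+\ell]$.
The second factor of \eqref{eq:marg} changes by a factor $1+o(1)$, and $\Delta_j=\beta_j^*+O(\ell)$ throughout.
By (a) and Stein's identity, $\langle\Delta,z\rangle/n=\omega(\omega\tau^2-\sigma^2)+o(1)$.
Hence $\langle\Delta,z-\rho\Delta\rangle/n=-\omega(1-\omega)\sigma^2+o(1)$.
Up to a term that does not depend on $w_j$, it follows that
\[
\ln f=-\frac{z_j^2-2\omega^2\beta_j^*z_j-2\omega(1-\omega)\beta_j^*z_j}{2\omega^2\tau^2}+o(1)
=-\frac{w_j^2-2\beta_j^*w_j}{2\tau^2}+o(1).
\]
So, given $\rho$, the other coordinates and $j\notin A$, the density of $w_j$ is proportional to $(1+o(1))\varphi_\tau(w_j-\beta_j^*)$.

Condition on $(\rho,A,w_A)$ and reveal the remaining coordinates one at a time.
By Markov's inequality and a union bound, w.o.p.\ the conditional probability that (a) fails stays below $n^{-2}$ at every step.
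For continuous $F\ge0$, the conditional mean of $F(s_j\beta_j^*)\one\{j\in N\}$ is then
\[
2\ell\,\frac{F(\beta_j^*)\varphi_\tau(\theta-\beta_j^*)+F(-\beta_j^*)\varphi_\tau(\theta+\beta_j^*)}{\P(|\beta_j^*+\tau Z|\le\theta)}+o(\ell).
\]
By (a), these means sum over $j\notin A$ to $2n\ell(\nu\,\E F(\tilde B)+o(1))$.
The conditional variances sum to $O(n^{0.1})$.
By the martingale Bernstein inequality \citep{freedman}, the deviation is at most $n^{0.09}$ w.o.p.
A diagonal argument over a dense countable family of functions $F$ gives (b).

\textit{Item (c).}
Modify all the coordinates in $N$, keeping $w^\circ$ fixed.
Then $\ln f$ changes by $O(|N|\ell)=o(1)$.
The second factor of \eqref{eq:marg} is proportional to $(1+O(|N|^2/n))(\hat\omega/\omega)^{|S\cap N|}$.
Finally, $d_j$ equals $\hat\omega(|w_j|-\theta)$ if $j\in S$, and $\omega(|w_j|-\theta)$ otherwise.
The Jacobian of this change of variables cancels the factor $(\hat\omega/\omega)^{|S\cap N|}$.
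\end{proof}

\subsection{Gram Matrix and Gradient of the Criterion}

We condition on $(w,\rho)$, with $(w^\circ,\rho)\in\mathcal T$.
Let $\Q$ be the law obtained by weighting $\mathcal W(n-1,\Sigma/n)$ by $\det W_{AA}$ instead of $\det G_{SS}$.
The laws of $(w,\rho)$ and of the validation data are left unchanged.

\begin{lemma}\label{lem:tilt}
The laws $\P$ and $\Q$ have the same overwhelming events, and $d\P/d\Q=1+o(1)$ w.o.p.
\end{lemma}

\begin{proof}
Let $\Q'$ be the law weighted by $\det W_{SS}$.
The density $d\Q'/d\Q$ is proportional to the determinant of $(W_{jl|A})_{j,l\in S\setminus A}$.
Under $\Q$ this is a constant times a product of $O(n^{0.1})$ independent chi-square variables, each with at least $\omega n/2$ degrees of freedom.
The density $d\P/d\Q'$ is proportional to $1+x_S^\top W_{SS}^{-1}x_S$, whose law was given in the previous proof.
Both densities are therefore bounded in $L^2$ and equal to $1+o(1)$ w.o.p.
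The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Let $\gamma=\nabla\cC(\hat\beta)$ and $\rho'=\|y^{\val}-X^{\val}\hat\beta\|^2/(m\hat\tau^2)$.
Apply \eqref{eq:cond} to the validation data.
Given the training data, $m\rho'\sim\chi^2_m$, and given also $\rho'$,
\[
\gamma\sim\mathcal N(-\rho'\Delta,\eta^2\Sigma),\qquad\eta^2=n\rho'\hat\tau^2/m .
\]
Let $J^\circ=-G_{AA}^{-1}s_A$, extended by zeros when needed.
Then
\[
\gamma_A^\top J^\circ=\bar h+\varsigma\zeta,\qquad
\bar h=-\rho'\Delta_A^\top J^\circ,\qquad
\varsigma^2=\eta^2J^{\circ\top}\Sigma_{AA}J^\circ,
\]
where $\zeta$ is standard Gaussian.
We can write $\gamma_A=\gamma^\circ+\zeta\eta^2\Sigma_{AA}J^\circ/\varsigma$, with $\gamma^\circ$ independent of $\zeta$.
We also set
\[
W_0=\Sigma_{AA}^{-1/2}W_{AA}\Sigma_{AA}^{-1/2},\qquad P=W_{AA}^{-1},\qquad\hat\Lambda=1+x_A^\top Px_A,
\]
so that $J^\circ=-Ps_A/\hat\Lambda$.
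For $j\notin A$, let
\[
v_j=G_{jA}G_{AA}^{-1}s_A,\qquad V_j=1-s_jv_j,\qquad \xi_j=s_j\big(\gamma_j-G_{jA}G_{AA}^{-1}\gamma_A\big).
\]

\begin{lemma}\label{lem:gram}
The following estimates hold w.o.p.
\begin{enumerate}
\item[(a)] The eigenvalues of $G_{AA}$, and the numbers $\hat\Lambda$ and $\varsigma^2/n$, lie in a fixed compact subset of $(0,\infty)$.
Moreover $\bar h/n=\alpha D/(\omega\hat\Lambda)+o(1)$, and $|J_i^\circ|\le n^{0.01}$ for all $i\in A$ with $|\hat\beta_i|\le1$.
\item[(b)] For $j,l\notin A$, we have $|v_j|\le n^{0.01}$ and $\big|G_{jl|A}-\hat\omega\one\{j=l\}\big|\le n^{-0.49}$.
\item[(c)] For $j\in N$, we have $|V_j-\tilde V_j|+|\xi_j-\tilde\xi_j|\le n^{-0.47}$.
Here, under $\Q$ and given $(w,\rho,W_0,\rho',\gamma^\circ)$, the pairs $(\tilde V_j,\tilde\xi_j)$ are independent Gaussian vectors, independent of $\zeta$.
Their means and covariances are $O(1)$.
\item[(d)] If $D(t^*)=0$ and $t=t^*+o(1)$, then $\|J^\circ\|^2/n=a+o(1)$.
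In that case the mean and covariance of $(\tilde V_j,\tilde\xi_j)$ are within $o(1)$ of those of $(V,\xi)$ given $\tilde B=s_j\beta_j^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tilt} we may work under $\Q$.
Let $\hat\alpha=\hat\tau^2/(\hat\tau^2-\|\Delta_A\|^2/n)$, so that $\hat\alpha=\alpha+o(1)$.
For $j,l\notin A$, direct computation gives
\begin{gather*}
\Sigma_{AA}^{-1}=\Id+\frac{\hat\alpha\Delta_A\Delta_A^\top}{n\hat\tau^2},\qquad
\Sigma_{AA}^{-1}\Delta_A=\hat\alpha\Delta_A,\\
\bar\Gamma_j:=\Sigma_{jA}\Sigma_{AA}^{-1}=-\frac{\hat\alpha\Delta_j\Delta_A^\top}{n\hat\tau^2},\qquad
\Sigma_{jl|A}=\one\{j=l\}-\frac{\hat\alpha\Delta_j\Delta_l}{n\hat\tau^2}.
\end{gather*}
We use three facts on partitioned Wishart matrices \citep[Sec.~3.2]{muirhead}.
First, $W_0\sim\mathcal W(n+1,\Id/n)$ under $\Q$.
Second, given $W_0$, the rows $\Gamma_j=W_{jA}P$ are jointly Gaussian, with means $\bar\Gamma_j$ and cross-covariances $\Sigma_{jl|A}P/n$.
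Third, $(W_{jl|A})$ is independent of these and has law $\mathcal W(n-1-|A|,(\Sigma_{jl|A})/n)$.

\textit{Item (a).}
W.o.p.\ the spectrum of $W_0$ lies in a fixed compact subset of $(0,\infty)$.
By the Marchenko--Pastur law and Gaussian concentration, the normalized traces of $W_0^{-1}$ and $W_0^{-2}$ are $\omega^{-1}+o(1)$ and $\omega^{-3}+o(1)$.
The law of $W_0$ is rotation invariant.
So, by concentration on the sphere, for fixed unit vectors $e,e'$ we have w.o.p.
\begin{equation}\label{eq:forms}
\begin{gathered}
e^\top W_0^{-1}e'=\frac{\langle e,e'\rangle}\omega+o(1),\qquad
e^\top W_0^{-2}e=\frac1{\omega^3}+o(1),\\
|e^\top W_0^{-1}e'|=O\big(|\langle e,e'\rangle|+n^{-0.495}\big).
\end{gathered}
\end{equation}
The first claims of (a) follow from $G_{AA}=W_{AA}+x_Ax_A^\top$ and $\|x_A\|=O(1)$.
Since $\Delta_A^\top s_A/n=D+o(1)$, the first estimate in \eqref{eq:forms} gives $\Delta_A^\top Ps_A/n=\alpha D/\omega+o(1)$.
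This is the claim on $\bar h$.
The last estimate in \eqref{eq:forms} bounds $J_i^\circ$, because $(\Sigma_{AA}^{-1}s_A)_i=O(1)$ when $|\hat\beta_i|\le1$.

\textit{Item (b).}
Let $\tilde x_j=x_j-\Gamma_jx_A=(z_j-t\Gamma_js_A)/\|r\|$.
Since $G_{jA}=\Gamma_jG_{AA}+\tilde x_jx_A^\top$, we have
\begin{equation}\label{eq:reg}
G_{jA}G_{AA}^{-1}=\Gamma_j+\tilde x_jx_A^\top P/\hat\Lambda,\qquad
G_{jl|A}=W_{jl|A}+\tilde x_j\tilde x_l/\hat\Lambda .
\end{equation}
The variable $\Gamma_js_A$ is conditionally Gaussian with bounded mean and variance.
So it is $O(n^{0.005})$ w.o.p., and $\tilde x_j=O(n^{-0.495})$.
Item (b) follows from \eqref{eq:reg} and the concentration of the entries of a Wishart matrix.

\textit{Item (c).}
For $j\in N$ we have $z_j=ts_j+O(\ell)$.
Thus \eqref{eq:reg} gives
\begin{align*}
V_j&=(1-s_j\Gamma_js_A)/\hat\Lambda+O(\ell),\\
\xi_j&=s_j(\gamma_j-\Gamma_j\gamma_A)+\frac{t^2\hat\Lambda}{\|r\|^2}(\bar h+\varsigma\zeta)V_j+O(\ell).
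\end{align*}
Let $C_N=(\Sigma_{jl|A})_{j,l\in N}^{1/2}$, which equals $\Id+O(1/n)$ entrywise.
There are a standard Gaussian matrix $\Xi$ and a standard Gaussian vector $g$, independent of each other and of $(W_0,\rho',\gamma_A)$, such that
\[
\Gamma_N=\bar\Gamma_N+C_N\Xi P^{1/2}/\sqrt n,\qquad
\gamma_N-\bar\Gamma_N\gamma_A=-\rho'\hat\alpha\Delta_N+\eta C_Ng .
\]
Define
\begin{align*}
\tilde V_j&=\big(1-s_j\bar\Gamma_js_A-s_j\Xi_{j:}P^{1/2}s_A/\sqrt n\big)/\hat\Lambda,\\
\tilde\xi_j&=s_j\big(-\rho'\hat\alpha\Delta_j+\eta g_j-\Xi_{j:}P^{1/2}\gamma^\circ/\sqrt n\big)+\frac{t^2\hat\Lambda\bar h}{\|r\|^2}\tilde V_j .
\end{align*}
To pass from $(V_j,\xi_j)$ to $(\tilde V_j,\tilde\xi_j)$ we have dropped $O(\ell)$, replaced $C_N$ by $\Id$, and removed the terms in $\zeta$.
The latter are $O(n^{-0.48})$ w.o.p., since $\|\gamma_A-\gamma^\circ\|=O(|\zeta|)$ and $\varsigma/\|r\|^2=O(n^{-1/2})$.
This proves (c).

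\textit{Item (d).}
Now $\Delta_A^\top s_A=o(n)$.
Hence $\bar h=o(n)$, $\bar\Gamma_js_A=o(1)$ and $\|\Sigma_{AA}^{-1/2}s_A-s_A\|=o(\sqrt n)$.
By \eqref{eq:forms} and the formula for $\Sigma_{AA}^{-1}$,
\[
\frac{s_A^\top Ps_A}n=\frac{1-\omega}\omega+o(1),\qquad
\frac{\|Ps_A\|^2}n=\frac{1-\omega}{\omega^3}+o(1),\qquad\hat\Lambda=\Lambda+o(1).
\]
This gives $\|J^\circ\|^2/n$ and the law of $\tilde V_j$.
The covariance of $\tilde V_j$ and $\tilde\xi_j$ is $o(1)$, because $s_A^\top P\gamma^\circ=-\hat\Lambda\bar h$.
Finally, up to $o(1)$, the variance of $\tilde\xi_j$ is
\[
\eta^2+\frac{\Delta_A^\top P\Delta_A}n+\eta^2\,\frac{\operatorname{tr}W_0^{-1}}n
=\frac{\tau^2}\kappa+\frac{(\alpha-1)\tau^2}\omega+\frac{\tau^2(1-\omega)}{\kappa\omega}+o(1),
\]
and the right side is $\tau^2(\alpha-1+1/\kappa)/\omega+o(1)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

\textit{Overview of the proof.}
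In a window of length $O(1/n)$, only the features in $N$ enter or leave the support, and they barely interact.
The hypergradient is then an affine function plus one step for each of these features.
Its level is governed by the Gaussian variable $\zeta$, which is independent of the steps.

\medskip\noindent\textit{The path in a window.}
Fix $t$ and $K$.
W.o.p.\ the conclusions of Lemmas~\ref{lem:near} and~\ref{lem:gram} hold, the matrices $X$ and $X^{\val}$ have bounded operator norms, and
\[
\hat a:=\|X^{\val}J^\circ\|^2/m=\|J^\circ\|^2/n+o(1).
\]
We work on this event.
Follow the path from $t$ in either direction, for $|t'-t|\le K/n$, as long as three conditions hold:
the coordinates in $A$ are non-zero, $|z_j(t')|<t'$ for $j\notin A\cup N$, and $s_jz_j(t')>0$ for $j\in N$.
On an affine piece the support is $A\cup E$ for some $E\subset N$.
Differentiating the optimality conditions in $t'$ gives
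\[
G_{EE|A}J_E=v_E-s_E,\qquad
J_A=J^\circ-G_{AA}^{-1}G_{AE}J_E,\qquad
\dot z_j=v_j-G_{jE|A}J_E\quad(j\notin A).
\]
By Lemma~\ref{lem:gram}(b) and $|N|=O(n^{0.1})$,
\[
J_j=-\frac{s_jV_j}{\hat\omega}+O(n^{-0.38})\quad(j\in E),\qquad
\|J-J^\circ\|=O(n^{0.06}),\qquad\dot z_j=O(n^{0.01}).
\]
A coordinate of $A$ therefore moves by $O(n^{-0.94})$ if $|\hat\beta_i|\le1$, and by $O(n^{-1/2})$ otherwise.
Each $z_j$ with $j\notin A$ moves by $O(n^{-0.99})$.
These displacements are negligible compared with the respective margins $\ell$, $1$ and $\omega\ell$.
So the three conditions hold on the whole window.

For $j\in N$, let $\psi_j(u)=n\big(s_jz_j(t')+\hat\omega s_j\hat\beta_j(t')-t'\big)$, where $t'=t+u/n$.
Feature $j$ is active when $\psi_j>0$, and it violates \eqref{eq:nd} exactly when $\psi_j=0$.
The formulas above give, on every piece,
\begin{equation}\label{eq:psi}
\psi_j(0)=nd_j,\qquad\psi_j'(u)=-\tilde V_j+O(n^{-0.38}).
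\end{equation}
Next,
\[
h(t')=\gamma^\top J(t')+\frac nm\big\langle X^{\val}(\hat\beta(t')-\hat\beta(t)),X^{\val}J(t')\big\rangle .
\]
The first term equals $\gamma_A^\top J^\circ+\sum_{j\in E}s_j\xi_jJ_j$.
The second equals $\hat au+O(n^{-0.44})$.
Since $|\tilde V_j|,|\tilde\xi_j|\le n^{0.01}$ w.o.p., we obtain, for $|u|\le K$,
\begin{equation}\label{eq:expand}
H_t(u)=\bar h+\varsigma\zeta+\hat au-\frac1{\hat\omega}\sum_{j\in N}\one\{\psi_j(u)>0\}\,\tilde V_j\tilde\xi_j+O(n^{-0.27}),
\end{equation}
with the obvious convention at the knots.
On each piece the slope of $H_t$ is $\|X^{\val}J\|^2/m=\hat a+o(1)$.

\medskip\noindent\textit{Item (a).}
Apply \eqref{eq:expand} on a grid of mesh $1/n$, and use Lemma~\ref{lem:gram}(a).
W.o.p., for all $t\in I$, we get $h(t)/n=c_n(t)D(t)+o(1)$, where the random factor $c_n(t)$ lies in a fixed compact subset of $(0,\infty)$.
Recall that $\cL/n\to\tau^2/2$ and that $D$ is continuous.
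So on any interval where $D$ does not vanish, $\tau$ is strictly monotone in the direction given by the sign of $D$.
By Assumption~\ref{ass:int}, $D$ must vanish somewhere in $I$.
By Lemma~\ref{lem:se}, its only zero is $t^*$.
Hence $D$ has the sign of $t-t^*$, and (a) holds if $\epsilon_n\to0$ slowly enough.

\medskip\noindent\textit{Item (b): the level.}
Let $t=t^*+o(1)$.
Consider the profile
\[
\tilde H(u)=\bar h+\varsigma\zeta+au-\frac1{\hat\omega}\sum_{j\in N}\one\{nd_j>u\tilde V_j\}\,\tilde V_j\tilde\xi_j ,
\]
taken right-continuous and marked at the points $nd_j/\tilde V_j$.
Its jump at such a point is $|\tilde V_j|\tilde\xi_j/\hat\omega$.

Let $\mathcal G$ be the $\sigma$-field generated by $(w^\circ,\rho,W_0,\rho')$.
Let $\bar h^\circ$ and $\varsigma^\circ$ be the values of $\bar h$ and $\varsigma$ computed with $w^\circ$ in place of $w$, keeping $(\rho,W_0,\rho')$ fixed.
Call \emph{regular} the event that $(w^\circ,\rho)\in\mathcal T$, that $|\rho'-1|\le n^{-0.4}$, and that $W_0$ satisfies the estimates used in Lemma~\ref{lem:gram}, evaluated at $w^\circ$.
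This event belongs to $\mathcal G$ and holds w.o.p.
Set
\[
\Psi=\varphi_{\varsigma^\circ}(\bar h^\circ)\,\one\{\text{regular}\},\qquad\Psi_n(t)=\E_\Q\Psi .
\]
Given $\mathcal G$, the numbers $\bar h/n$ and $\varsigma^2/n$ depend on $(d_j)$ only through $\hat\tau^2$.
On the regular event they are Lipschitz functions of $\hat\tau^2$, which varies by $O(|N|\ell/n)=O(n^{-1.8})$.
The sum in $\tilde H(0)$ is $O(n^{0.12})$ w.o.p.\ and does not involve $\zeta$.

Condition now on $(w,\rho,W_0,\rho',\gamma^\circ,\Xi,g)$.
This fixes $\tilde H-\tilde H(0)$.
Under $\Q$, and outside an event of negligible probability, $\tilde H(0)$ is then Gaussian with density
\begin{equation}\label{eq:flat}
(1+o(1))\Psi+O(n^{-10})\qquad\text{on }[-n^{0.2},n^{0.2}].
\end{equation}
Indeed, if $|\bar h^\circ|\le n^{0.6}$, the logarithm of its ratio to $\Psi$ is $O(n^{-0.2})$.
Otherwise both quantities are smaller than any power of $n$.

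\medskip\noindent\textit{Item (b): the increments.}
Under $\Q$, the variables $W_0$ and $\rho'$ are independent of $(d_j)$ given $(w^\circ,\rho)$.
So given $\mathcal G$, the $d_j$ are independent and uniform, up to a density $1+o(1)$ (Lemma~\ref{lem:near}(c)).
Given also $(d_j)$ and $\gamma^\circ$, the pairs $(\tilde V_j,\tilde\xi_j)$ are described by Lemma~\ref{lem:gram}(c) and~(d).
Each $nd_j$ ranges over an interval of length $2\omega n\ell(1+o(1))$.
By Lemma~\ref{lem:near}(b) and the Poisson limit theorem, the point process of the triples $(nd_j,\tilde V_j,\tilde\xi_j)$ converges, conditionally on $\mathcal G$, to a Poisson process with intensity
\[
\frac\nu\omega\,dx\otimes\operatorname{Law}(V,\xi).
\]
Call $j$ \emph{relevant} if $|nd_j|\le K(|\tilde V_j|+1)$.
By \eqref{eq:psi}, only relevant features change status in the window, for $H_t$ as for $\tilde H$.
Given $d_j$, feature $j$ is relevant with probability $O(e^{-c(nd_j)^2})$, where $c>0$ depends on $K$.
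So the relevant triples converge as a finite point configuration.
The map $(x,V,\xi)\mapsto(x/V,|V|\xi/\omega)$ sends the limiting intensity to $du\otimes\Pi$.
Hence $\tilde H-\tilde H(0)$ converges in law to $Y$ on $[-K,K]$, conditionally on $\mathcal G$.

The same Gaussian bound, together with conditional independence, shows that
\[
R=1+\sum_{j\text{ relevant}}|\tilde V_j\tilde\xi_j|
\]
has a bounded conditional second moment, once the exceptional event of Lemma~\ref{lem:gram} is removed.
Also $R=O(n^{0.12})$ w.o.p., and $R$ does not involve $\zeta$.

\medskip\noindent\textit{Item (b): conclusion.}
By \eqref{eq:expand}, w.o.p.\ $H_t$ can have a crossing in the window only if $|\tilde H(0)|\le CR$, for a constant $C$.
By \eqref{eq:flat} and Lemma~\ref{lem:tilt}, there is a constant $C'$ such that, for every $b\ge1$,
\begin{equation}\label{eq:ui}
\P\big(H_t\text{ has a crossing and }|\tilde H(0)|>b\big)\le C'\Psi_n(t)/b+O(n^{-9}).
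\end{equation}
It suffices to prove (b) along an arbitrary sequence $t_n\to t^*$.
If $\Psi_n(t_n)\le n^{-2}$, then \eqref{eq:flat} and \eqref{eq:ui} give $\E F(H_{t_n})=o(1/n)$, as required.

Otherwise, consider the finite measures $\P(\,\cdot\,\cap\{|\tilde H(0)|\le b\})/\Psi_n(t_n)$.
Under them, the complements of overwhelming events have vanishing mass.
The weight $\Psi$ is $\mathcal G$-measurable.
So by Lemma~\ref{lem:tilt}, \eqref{eq:flat} and the convergence of the increments, the law of $\tilde H$ converges to $\mathbf m$ restricted to $|c|\le b$.
In the limit there are finitely many relevant features.
Their velocities are non-zero, and their marked points are distinct and differ from $\pm K$.
By \eqref{eq:psi} and \eqref{eq:expand}, $H_{t_n}$ therefore has the same limit as $\tilde H$.
Since $F$ is bounded and continuous $\mathbf m$-almost everywhere,
\[
\frac{\E\big[F(H_{t_n});\,|\tilde H(0)|\le b\big]}{\Psi_n(t_n)}\longrightarrow\int_{|c|\le b}F\,d\mathbf m .
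\]
Letting $b\to\infty$ and using \eqref{eq:ui} completes the proof. \qed

\end{document}
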